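\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Switching with a Fixed Number of Modes\\
via Polylogarithmically Many Linear Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider dynamic programs with finitely many actions and rewards bounded by one, in which a controller moves among $m$ modes while the data are driven by an uncontrolled Markov process with expected lifetime at most $N\ge2$. The main example is optimal switching, with no restriction on the number of switches. We construct an iteration of sub- and supersolutions which reaches uniform accuracy $\varepsilon$ after solving at most $(C\log N)^{6m-1}\log(N/\varepsilon)$ linear problems. Here $C$ is a universal constant, and the state space of the driving process is arbitrary. For fixed $m$, this solves finite-state problems in a nearly linear expected number of arithmetic operations, with polylogarithmic dependence on $N$ and $1/\varepsilon$. For a finite horizon and fixed numbers of modes and actions, it gives a Monte Carlo method whose number of simulated transitions is quasi-polynomial in the horizon and $1/\varepsilon$ and independent of the dimension.
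\\[0.2cm]\emph{Keywords:} Optimal switching, dynamic programming, iterated improvement, nearly linear time, Monte Carlo
\\[0.2cm]\emph{AMS subject classifications:} 90C39, 90C40, 93E20, 65C05, 68Q25
\end{abstract}

\section{Introduction}

In an optimal switching problem, an asset is run in one of $m$ modes, changes of mode are costly, and prices follow a Markov process which the controller cannot influence, see \cite{CL}. Evaluating a fixed strategy is a linear problem. The optimal value, in contrast, solves a nonlinear equation, and backward induction or value iteration spends one layer of conditional expectations on each time step. The aim of iterative improvement is to replace these many layers by a few linear problems.

For optimal stopping, such iterations were introduced in \cite{KS} for lower bounds, following Howard \cite{H}, and in \cite{CG} for upper bounds. Bender, G\"artner and Schweizer \cite{BGS} recast both as improvements of sub- and sup\-er\-solutions and extended them to convex dynamic programs. They observed that one or two iterations can turn a constant input into tight bounds. Their guarantee, however, is termination after as many iterations as there are time steps, and the dual iteration of \cite{CMLY} comes with a guarantee of the same kind. This leaves the question whether a number of iterations far below the horizon can be guaranteed when decisions have to be made over and over again.

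Our main result, Theorem \ref{thm:main}, is an iteration with such a guarantee for all programs with a fixed number of modes, finitely many actions and an uncontrolled driving process. If the rewards are bounded by one and the expected lifetime is at most $N\geq2$, it computes a supersolution and a policy whose values differ by at most $\varepsilon$ everywhere from
\[
 (C\log N)^{6m-1}\log(N/\varepsilon)
\]
linear problems for the driving process, extended by a finite memory. These need only be solved approximately. No smoothness, mixing or lower bound on switching costs is assumed, and no input approximation is needed. For fixed $m$ we deduce an algorithm with nearly linear expected cost on finite state spaces. For a finite horizon and fixed numbers of modes and actions, we deduce a quasi-polynomial Monte Carlo method in any dimension.

The closest results known to us concern scalar obstacle problems. For bounded optimal stopping, Goldberg and Chen \cite{GC} obtain error $1/(k+1)$ from $k$ layers, at a simulation cost exponential in a power of $1/\varepsilon$. Chen, Peng and Wang \cite{CPW} solve the obstacle problem for an undirected graph Laplacian in nearly linear time, and Vladu \cite{V} treats symmetric $M$-matrices of order $n$ with about $n^{1/3}$ linear systems. Switching between two modes reduces to a scalar problem with two obstacles \cite{HJ}, but this reduction is not available for three or more modes. There, the known guarantees come from general Markov decision processes. They either lose a power of $N$, as value iteration and its sampled versions do \cite{SWWY}, or a power of the number of states on sparse instances, as interior point methods do \cite{LS,B}.

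The proof is an induction on $m$. We let a reference particle follow a policy and regard its mode as part of the uncontrolled state. An excursion away from this particle is a problem with $m-1$ modes. Excursions compete only for time, and by doubling a price for time we secure a logarithmic fraction of the best possible gain. This works as long as the reference particle lives. A second construction supplies a particle which lives long enough, and turns the estimate into a contraction for supersolutions. From \cite{BGS} we take the framework and the device of improving a whole family of subsolutions at once. Price doubling and the selection of one price level are borrowed from positive linear programming \cite{LN} and interval scheduling \cite{LT}, and the use of reduced costs from scaling algorithms \cite{Ga}. An induction which pays logarithmic factors per unit of width appears, for a different problem, in \cite{BV}.

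The result is a complexity bound. We claim neither that the exponent is optimal nor that the constants are practical. Programs in which the controller changes the law of the driving process, such as the backward SDEs with gradient-dependent drivers in \cite{BGS}, are not covered.

Section \ref{sec:setup} describes the programs and the cost model. Sections \ref{sec:sub} and \ref{sec:super} treat the improvement of subsolutions and of supersolutions. Section \ref{sec:impl} derives the two algorithms, and Section \ref{sec:ex} applies the first to discretized switching systems.

\section{Setup}\label{sec:setup}

Let $P$ be a sub-Markov kernel on a measurable space $E$. We assume that a number $N\ge2$ is given with
\[
 G\one\le N,\qquad\text{where } G=\sum_{t\ge0}P^t .
\]
A discount factor $\gamma\ge 1/2$ corresponds to $N=1/(1-\gamma)$. A horizon $J$ corresponds to $N=J+1$, with time included in the state and $P=0$ at time $J$. Path dependence is covered by taking the history as state. All functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm.

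A \emph{program with $m$ modes} consists of a set of $A<\infty$ actions $a$, rewards $r^a(x,i)$ and weights $\beta^a_{ij}(x,x')\ge0$, where $i,j\in[m]=\{1,\dots,m\}$, such that
\[
 \beta^a_{i0}(x,x'):=1-\sum_{j=1}^m\beta^a_{ij}(x,x')\ge0 .
\]
Thus $\beta^a_{ij}$ is the probability of moving from mode $i$ to mode $j$, and $\beta^a_{i0}$ that of dying. The program is \emph{conservative} if all $\beta^a_{i0}$ vanish. The dynamic programming equation on $E\times[m]$ is $Y=TY$, where
\begin{equation}\label{eq:dp}
 Tv=\max_a\,(r^a+Q^av),\qquad
 Q^av(x,i)=\int\sum_{j=1}^m\beta^a_{ij}(x,x')\,v(x',j)\,P(x,dx').
\end{equation}
A \emph{policy} $\pi$ assigns an action measurably to each $(x,i)$. Its value $W^\pi$ solves $W^\pi=r^\pi+Q^\pi W^\pi$.

\begin{exmp}\label{ex:basic}
Optimal switching with profits $q_k$ and costs $c_{ik}$ is the conservative program
\begin{equation}\label{eq:switch}
 Y(x,i)=\max_{k\in[m]}\Big(q_k(x)-c_{ik}(x)+\int Y(x',k)\,P(x,dx')\Big).
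\end{equation}
Optimal stopping has one mode and two actions, with weights $0$ and $1$. Even there, plain policy iteration can be slow. Take deterministic payoffs $1/2-j/(4J)$ at times $j<J$ and $1$ at time $J$, and start from the policy which always stops. The $k$th iterate continues only at times $j\ge J-k$, so the error at time $0$ equals $1/2$ for all $k<J$.
\end{exmp}

Functions on $E$ are identified with functions on $E\times[m]$ which do not depend on the mode. Such a function $\chi$ is \emph{excessive} if $\chi\ge0$ and $P\chi\le\chi$. Examples are nonnegative constants and $G\lambda$ with $\lambda\ge0$. Since the driving process is uncontrolled, $Q^a\chi\le P\chi$, and hence
\begin{equation}\label{eq:exc}
 T(v+\chi)\le Tv+\chi,\qquad T(v-\chi)\ge Tv-\chi\qquad\text{for excessive }\chi .
\end{equation}

\begin{defi}
A function $v$ is a \emph{subsolution} if $v\le Tv$ and a \emph{supersolution} if $v\ge Tv$.
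\end{defi}

As $T$ is monotone, maxima of subsolutions are subsolutions and minima of supersolutions are supersolutions.

\begin{prop}\label{prop:comp}
The equation $Y=TY$ has a unique solution, and $\|Y\|\le N\|r\|$. Let $\eta\ge0$. If $v\le Tv+\eta$, then $v\le Y+N\eta$. If $v\ge Tv-\eta$, then $v\ge Y-N\eta$.
\end{prop}

\begin{proof}
The sequence $P^t\one$ decreases, so $P^t\one\le N/(t+1)$. Because $\max_i|Tv-Tw|\le P\max_i|v-w|$, a power of $T$ is a contraction. If $v\le Tv+\eta$, then $z=\max_i(v-Y)^+$ satisfies $z\le\eta+Pz$, whence $z\le N\eta$. The other inequality is symmetric, and $v=0$ gives the bound on $Y$.
\end{proof}

We next specify what is counted. An \emph{extension} of $P$ with memory $s$ is a kernel on $E\times[s]$ of the form
\[
 \hat Pv(x,i)=\int\sum_{j=1}^s\alpha_{ij}(x,x')\,v(x',j)\,P(x,dx')
\]
with substochastic matrices $\alpha(x,x')$. Its lifetime is again at most $N$. The kernel $Q^\pi$ is an extension, and memories multiply when extensions are iterated. A \emph{step with tolerance $\theta$} returns, up to an arbitrary measurable error of norm at most $\theta$, either
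\begin{itemize}
\item the solution of one linear problem $v=y+\hat Pv$ with $\|y\|\le1$, or
\item a batch of one-step integrals $\int y(x,x')\,P(x,dx')$ with $\|y\|\le1$.
\end{itemize}
The data of a step are formed, by arithmetic operations and comparisons, from $r$, $\beta$ and the values of earlier outputs at $x$ and $x'$. In our procedure, the size of a batch and the number of such operations per step and pair $(x,x')$ will be at most $c_mA$, with $c_m$ depending only on $m$.

In Sections \ref{sec:sub} and \ref{sec:super}, a \emph{call} is the approximate solution of a program with $m-1$ modes. For $m=1$ a call is void. We say that tolerances are \emph{polynomial in $\theta$} if all steps and calls have data bounded by $\theta^{-C}$ and may err by $\theta^C$. Until Section \ref{sec:impl}, such exponents and the constants in $O(\cdot)$ are universal. By Proposition \ref{prop:comp}, an error in the rewards is amplified by at most $N$, so rewards need only be known to such a tolerance.

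\section{Improvement of subsolutions}\label{sec:sub}

In this section we reduce conservative programs with $m$ modes to programs with $m-1$ modes. We first study programs in which one mode offers a free way of waiting. Afterwards we explain how any policy provides such a mode.

\subsubsection*{A family of subsolutions from price doubling}

Fix a measurable map $o:E\to[m]$. We call its graph the \emph{anchor} and write $v^\circ(x)=v(x,o(x))$. The \emph{anchored program} has the operator
\[
 \bar Tv(x,i)=\begin{cases}\max\{Tv(x,i),\,Pv^\circ(x)\},& i=o(x),\\ Tv(x,i),& i\ne o(x).\end{cases}
\]
It is of the form \eqref{eq:dp} with one more action, which waits on the anchor at zero reward and duplicates an existing action elsewhere. Denote its solution by $\bar Y$. The next theorem approximates $\bar Y^\circ$ within a logarithmic factor, however often the optimal policy leaves the anchor.

\begin{thm}\label{thm:price}
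Let $\|r\|\le R$ with $R\ge1$, let $0<\eta<1$, and put $L=\lceil\log_2(2RN^2/\eta)\rceil$. With $L+1$ calls and $O(L)$ steps, at tolerances polynomial in $\eta/(RN)$, one can compute functions $w$ and $u$ such that
\begin{enumerate}
\item[(i)] $w\le\bar Tw+\eta$ and $\bar Y^\circ\le Lw^\circ+\eta$;
\item[(ii)] $u\ge\bar Tu-\eta$ and, if all rewards are nonnegative, $0\le u\le L\bar Y+\eta$.
\end{enumerate}
\end{thm}

\begin{proof}
For $\varphi$ on $E$, let $\cR\varphi$ be the function $v$ with $v^\circ=\varphi$ and $v=Tv$ off the anchor. It is obtained by one call: number the modes other than $o(x)$, and move the term $j=o(x')$ in \eqref{eq:dp} into the reward. Proposition \ref{prop:comp} for this reduced program gives
\begin{equation}\label{eq:red}
 v^\circ\ge\varphi\ \text{ and }\ v\ge Tv\text{ off the anchor}\quad\Longrightarrow\quad v\ge\cR\varphi .
\end{equation}
Put $D\varphi=(T\cR\varphi)^\circ-\varphi$. If $\varphi=G\lambda$, this is the best profit of one excursion when time is charged at the price $\lambda$. For excessive $\chi$ and for $\lambda\ge0$,
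\begin{equation}\label{eq:D}
 D(\varphi+\chi)\le D\varphi,\qquad D(G\lambda)\le RN-\lambda .
\end{equation}
Indeed, \eqref{eq:exc} and \eqref{eq:red} give $\cR(\varphi+\chi)\le\cR\varphi+\chi$, and another use of \eqref{eq:exc} proves the first inequality. For the second, $v=G(\lambda+R)$ satisfies $Tv\le R+Pv=v-\lambda$. Hence $\cR G\lambda\le v$ by \eqref{eq:red}, and $T\cR G\lambda\le v-\lambda\le G\lambda+RN-\lambda$.

Now let $\theta=\eta/(2L+4N)$, $\lambda_0=\eta/(2N)$ and $S_{-1}=E$. Given $\lambda_k$, write
\[
 \varphi_k=G\lambda_k,\qquad u_k=\cR\varphi_k .
\]
For $k=0,\dots,L-1$, compute $D\varphi_k$ to within $\theta$. Let $S_k$ consist of the points of $S_{k-1}$ where the computed value exceeds $\theta$, and set
\[
 \lambda_{k+1}=\lambda_k(1+\one_{S_k}).
\]
The exact functions then satisfy $D\varphi_k>0$ on $S_k$ and $D\varphi_k\le2\theta$ on $S_{k-1}\setminus S_k$. All prices are at most $2RN$, so the tolerances are as claimed.

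We first show that $u_L$ is almost a supersolution. On $S_{L-1}$ we have $\lambda_L=2^L\lambda_0\ge RN$, and thus $D\varphi_L\le0$ by \eqref{eq:D}. On $S_{k-1}\setminus S_k$ we have $D\varphi_L\le D\varphi_k\le2\theta$, because $\varphi_L-\varphi_k$ is excessive. Since also $P\varphi_L\le\varphi_L$,
\begin{equation}\label{eq:uL}
 u_L\ge\bar Tu_L-2\theta .
\end{equation}

Next, each price level gives a subsolution. Split $\varphi_k=\psi_k+\chi_k$, where
\[
 \psi_k=G(\lambda_k\one_{S_k})=\varphi_{k+1}-\varphi_k,\qquad\chi_k=G(\lambda_k\one_{E\setminus S_k}),
\]
and put $w_k=u_k-\chi_k$, so that $w_k^\circ=\psi_k$. Off the anchor, and on the anchor over $S_k$, we have $Tu_k\ge u_k$ and therefore $Tw_k\ge w_k$ by \eqref{eq:exc}. Outside $S_k$ we have $\psi_k=P\psi_k$, so waiting gives $\bar Tw_k\ge w_k$ on the rest of the anchor. Thus $w_*=\max_{k<L}w_k$ is a subsolution for $\bar T$, and
\begin{equation}\label{eq:sum}
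 u_L^\circ=\varphi_0+\sum_{k<L}\psi_k\le\frac\eta2+Lw_*^\circ .
\end{equation}

Let $w$ and $u$ approximate $w_*$ and $u_L$ to within $\theta$. Then $w\le\bar Tw+2\theta$ and $u\ge\bar Tu-4\theta$, where $4\theta\le\eta$. By \eqref{eq:uL}, Proposition \ref{prop:comp} and \eqref{eq:sum},
\[
 \bar Y^\circ\le u_L^\circ+2N\theta\le Lw^\circ+\frac\eta2+(L+2N)\theta=Lw^\circ+\eta .
\]
Finally, suppose $r\ge0$. Then $v=L\bar Y+\eta/2$ satisfies $v\ge Tv$, and $v^\circ\ge\varphi_L$ by \eqref{eq:sum} and $w_*\le\bar Y$. So $0\le u_L\le v$ by \eqref{eq:red}. Choosing the approximation $u$ nonnegative proves (ii).
\end{proof}

To create an anchor, let $\pi$ be a policy. The \emph{lift along $\pi$} is the anchored program whose uncontrolled state is $(x,g)\in E\times[m]$, with kernel $Q^\pi$, anchor $o(x,g)=g$ and the original weights. Its rewards $\hat r^a(x,g,i)$ will be specified in each application. Omitting the arguments $(x,x')$ of the weights, its transition operators are
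\begin{equation}\label{eq:lift}
 \hat Q^av(x,g,i)=\int\sum_{g',j=1}^m\beta^\pi_{gg'}\,\beta^a_{ij}\,v(x',g',j)\,P(x,dx'),
\end{equation}
and waiting has the value $Q^\pi v^\circ(x,g)$, where $v^\circ(x,g)=v(x,g,g)$. Here $g$ is the mode of the reference particle, and to wait means to move along with it.

\subsubsection*{Iterative improvement of subsolutions}

\begin{thm}\label{thm:sub}
Consider a conservative program with $\|r\|\le1$. Let $\pi$ be a policy, $0<\eta<1$ and $L=\lceil\log_2(6N^3/\eta)\rceil$. With $O(L)$ calls and steps, at tolerances polynomial in $\eta/N$, one can compute a policy $\pi'$ such that, pointwise,
\[
 0\le Y-W^{\pi'}\le\Big(1-\frac1L\Big)(Y-W^\pi)+3N\eta .
\]
\end{thm}

\begin{proof}
Lift along $\pi$ with the rewards $\hat r^a(x,g,i)=(r^a+Q^aW^\pi-W^\pi)(x,i)$, which are bounded by $3N$. If $v$ does not depend on $g$, then $\hat Q^av=Q^av$, as the program is conservative. Moreover, waiting then has the same value as the action $\pi(x,g)$, whose reward vanishes on the anchor. Hence
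\[
 \bar Tv=T(W^\pi+v)-W^\pi
\]
for such $v$. In particular, the lift has the solution $e=Y-W^\pi$.

Take $w$ from Theorem \ref{thm:price}(i) and put $v(x,i)=\max_gw(x,g,i)$. Then $v\ge(e-\eta)/L$. Also $w\le\bar Tw+\eta\le\bar Tv+\eta$, so $V=W^\pi+v$ satisfies $V\le TV+\eta$. Choose $\pi'$ with $r^{\pi'}+Q^{\pi'}V\ge TV-\eta$. Proposition \ref{prop:comp}, applied to the single action $\pi'$, gives
\[
 W^{\pi'}\ge V-2N\eta\ge W^\pi+e/L-3N\eta .
\]
Finally, $W^{\pi'}\le Y$ because $W^{\pi'}$ is a subsolution.
\end{proof}

Start from any policy, so that the error is at most $2N$. After $k$ improvements it is at most $2N\exp(-k/L)+3NL\eta$. Given $0<\varepsilon\le1/2$, the choice $\eta=(\varepsilon/N)^6$ yields $L=O(\log(N/\varepsilon))$ and $3NL\eta\le\varepsilon/2$. Taking $k=\lceil L\log(8N/\varepsilon)\rceil$ and evaluating the last policy to within $\varepsilon/4$, we obtain:

\begin{cor}\label{cor:cons}
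A conservative program with $\|r\|\le1$ can be solved to accuracy $\varepsilon\le1/2$ with $O(\log^3(N/\varepsilon))$ calls and steps, at tolerances polynomial in $\varepsilon/N$.
\end{cor}

\section{Improvement of supersolutions}\label{sec:super}

Corollary \ref{cor:cons} does not close the induction. An excursion ends when it meets the anchor, so the programs which are called are not conservative. In such a program the reference particle can die long before the controller does. In this section we deal with this difficulty. Throughout, we fix
\[
 \eta=\frac1{200N},\qquad L=\lceil\log_2(400N^3)\rceil,
\]
and note that $(L+1)\eta\le1/12$. We write $d^a=1-Q^a\one$ for the probability that the next transition does not take place.

\subsubsection*{A long-lived reference policy}

The following inequality will show that no controller is likely to outlive two successive particles which follow $\pi$ and start where $b=1$.

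\begin{prop}\label{prop:long}
For arbitrary weights, $O(\log^3N)$ calls and steps, at tolerances polynomial in $1/N$, produce a policy $\pi$ and a function $b:E\times[m]\to[0,1]$ with $\max_ib(x,i)=1$ such that
\begin{equation}\label{eq:long}
 (b-Q^\pi b)(x,g)\le(b-Q^ab+d^a)(x,i)+\eta\qquad\text{for all }x,g,i,a .
\end{equation}
\end{prop}

\begin{proof}
Consider the conservative program in which a dead controller restarts in mode $1$, jumps between modes are allowed, and each death or jump costs one unit. Formally, the actions are pairs $(a,k)$ with $k\in[m]$. In mode $i$, such an action has the reward $-\one_{\{k\ne i\}}-d^a(x,k)$ and the weights $\beta^a_{kj}+\beta^a_{k0}\one_{\{j=1\}}$. The solution $H$ satisfies $H=\max\{H',M-1\}$, where
\[
 H'(x,k)=\max_a\Big((Q^aH-d^a)(x,k)+\int\beta^a_{k0}H(x',1)\,P(x,dx')\Big)
\]
and $M(x)=\max_kH'(x,k)=\max_kH(x,k)$. Thus $b_*=H-M+1$ takes values in $[0,1]$ and has maximum $1$ at every $x$. Substituting $H=b_*+(M-1)$ gives
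\[
 b_*=\Big(\lambda+\max_a\,(Q^ab_*-\zeta^a)\Big)^+,
\]
where $\lambda=P(M-1)-(M-1)$ depends only on $x$, and
\[
 \zeta^a(x,k)=d^a(x,k)-\int\beta^a_{k0}\,b_*(x',1)\,P(x,dx')\in[0,d^a(x,k)].
\]
At a mode with $b_*=1$ we read off $1\le\lambda+1$, so $\lambda\ge0$. Consequently, at all modes and for every $a$,
\begin{equation}\label{eq:clock}
 b_*-\max_{a'}Q^{a'}b_*\le\lambda\le b_*-Q^ab_*+d^a .
\end{equation}

Use Corollary \ref{cor:cons}, after halving the rewards, to compute $\tilde H$ within $\theta=\eta/10$ of $H$. Set $b=(\tilde H-\max_k\tilde H(\cdot,k)+1)^+$, so that $\|b-b_*\|\le2\theta$. Choose $\pi$ with $Q^\pi b\ge\max_aQ^ab-2\theta$. Then \eqref{eq:clock} gives $b-Q^\pi b\le\lambda+6\theta$ and $\lambda\le b-Q^ab+d^a+4\theta$, which proves \eqref{eq:long}.
\end{proof}

Suppose now that each death is a success or a failure, i.e., $d^a=p^a+f^a$ with $p^a,f^a\ge0$. The largest probability of success solves
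\begin{equation}\label{eq:rho}
 \rho=\max_a\,(p^a+Q^a\rho).
\end{equation}
We construct a certificate for a constant probability of failure wherever $\rho$ is small.

\begin{prop}\label{prop:cert}
With $O(\log^3N)$ calls and steps, at tolerances polynomial in $1/N$, one can compute $h:E\times[m]\to[0,1]$ such that
\[
 h\le f^a+Q^ah+2\eta\quad\text{for all }a,\qquad h\ge\frac14-L^2\rho .
\]
\end{prop}

\begin{proof}
Take $b$ and $\pi$ from Proposition \ref{prop:long}, and let $g_*(x)$ be the first mode with $b=1$. We begin by bounding the probability of success during $n=1,2$ lives of the reference particle. Put $t_0=0$. Given $t_{n-1}:E\times[m]\to[0,1]$, lift along $\pi$ with the rewards
\[
 \hat r_n^a(x,g,i)=p^a(x,i)+\int\beta^\pi_{g0}\sum_{j=1}^m\beta^a_{ij}\,t_{n-1}(x',j)\,P(x,dx')\in[0,1].
\]
If $v\ge t_{n-1}$ does not depend on $g$, then $\hat r_n^a+\hat Q^av\le p^a+Q^av$, and waiting has the value $Q^\pi v\le p^\pi+Q^\pi v$. So every supersolution of \eqref{eq:rho} which dominates $t_{n-1}$ is a supersolution of the lift. Among the supersolutions of \eqref{eq:rho} are $\one$ and $c\rho+c'$ with $c\ge1$, $c'\ge0$.

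Take $u$ from Theorem \ref{thm:price}(ii) with $R=1$, and set
\[
 u_n=\min\{u,1\},\qquad t_n(x,i)=u_n(x,g_*(x),i).
\]
Using the supersolution $\one$, and the supersolutions $\rho$ for $n=1$ and $L\rho+\eta$ for $n=2$, we get
\begin{equation}\label{eq:un}
 u_n\ge\hat r_n^a+\hat Q^au_n-\eta,\qquad u_1\le L\rho+\eta,\qquad u_2\le L^2\rho+(L+1)\eta .
\end{equation}
Define
\[
 h_n(x,g,i)=\frac{n-1+b(x,g)-b(x,i)}3-u_n(x,g,i),\qquad h(x,i)=\max_{n\in\{1,2\},\,g}h_n(x,g,i)^+ .
\]
Then $h(x,i)\ge h_2(x,g_*(x),i)\ge1/3-L^2\rho(x,i)-(L+1)\eta$, which is the required lower bound.

For the other inequality fix $n,x,g,i,a$. At any $(x',j)$ we have $h(x',j)\ge h_n(x',g',j)$ for all $g'$, and also
\[
 h(x',j)\ge\frac{n-1-b(x',j)}3-t_{n-1}(x',j).
\]
Indeed, the right-hand side is nonpositive for $n=1$ and equals $h_1(x',g_*(x'),j)$ for $n=2$. Average these inequalities with the weights $\beta^\pi_{gg'}$ and $\beta^\pi_{g0}$, and apply $Q^a$ at $(x,i)$. With $B(x')=\sum_{g'\geq1}\beta^\pi_{gg'}b(x',g')\in[0,1]$, this yields
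\[
 Q^ah(x,i)\ge\frac13\Big(\int(1-\beta^a_{i0})(n-1+B(x'))\,P(x,dx')-Q^ab(x,i)\Big)-\big(\hat r_n^a+\hat Q^au_n\big)(x,g,i)+p^a .
\]
Here and below $p^a,f^a,d^a$ are evaluated at $(x,i)$. Since $\int\beta^a_{i0}\,P(x,dx')\le d^a$, the integral is at least $(n-1)(1-d^a)+Q^\pi b(x,g)-d^a$. By \eqref{eq:long},
\[
 Q^\pi b(x,g)-Q^ab(x,i)\ge b(x,g)-b(x,i)-d^a-\eta .
\]
Together with \eqref{eq:un}, we obtain
\[
 Q^ah(x,i)\ge h_n(x,g,i)-\frac{n+1}3\,d^a+p^a-\frac43\eta\ge h_n(x,g,i)-f^a-2\eta .
\]
As $f^a+Q^ah\ge0$, maximizing over $n$ and $g$ finishes the proof.
\end{proof}

\subsubsection*{Iterative improvement of supersolutions}

We return to a general program with $\|r\|\le1$. Compute $G\one$ to within $1/4$ and double the result. This gives a function $\nu\ge0$ on $E$ with
\[
 1+P\nu\le\nu\le3N .
\]
It is a supersolution with $\nu-Y\le4N$ and serves as our generic input.

\begin{thm}\label{thm:super}
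Let $U$ be a supersolution with $U-Y\le\delta$, where $0<\delta\le4N$ is given. Then one can compute a supersolution $U'\le U$ with
\[
 U'-Y\le\Big(1-\frac1{256L^2}\Big)\delta .
\]
This takes one step at a tolerance polynomial in $\min\{\delta,1\}/N$, and $O(\log^3N)$ calls and steps at tolerances polynomial in $1/N$.
\end{thm}

\begin{proof}
Let $\kappa=16L^2$, $e=U-Y$ and $s^a=U-r^a-Q^aU\ge0$. Since $Y\ge r^a+Q^aY$, we have $e\le s^a+Q^ae$. Compute functions $\sigma^a$ with
\[
 \kappa s^a/\delta\le\sigma^a\le\kappa s^a/\delta+\eta .
\]
We convert these costs into failures. That is, we apply Proposition \ref{prop:cert} to the weights $\beta^a_{ij}/(1+\sigma^a(x,i))$ with
\[
 p^a=\frac{1-Q^a\one}{1+\sigma^a},\qquad f^a=\frac{\sigma^a}{1+\sigma^a},
\]
where $Q^a$ keeps its original meaning. The function $\bar\rho=1+1/\kappa-e/\delta$ is at least $1/\kappa$. Therefore
\[
 1-Q^a\one+Q^a\bar\rho\le1+\frac1\kappa-\frac{Q^ae}\delta\le\bar\rho+\frac{\sigma^a}\kappa\le(1+\sigma^a)\bar\rho .
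\]
So $\bar\rho$ is a supersolution for the probability of success, and $\rho\le\bar\rho$. The certificate $h\ge0$ thus satisfies
\begin{equation}\label{eq:h}
 h-Q^ah\le\kappa s^a/\delta+3\eta,\qquad h\ge\frac14-\frac{2L^2}{\kappa}=\frac18\quad\text{on }\{e\ge(1-1/\kappa)\delta\}.
\end{equation}
Put $V=U-(\delta/\kappa)(h-3\eta\nu)$. By \eqref{eq:h} and $\nu-Q^a\nu\ge1$,
\[
 V-r^a-Q^aV=s^a-\frac\delta\kappa(h-Q^ah)+\frac{3\eta\delta}\kappa(\nu-Q^a\nu)\ge0,
\]
so $V$ is a supersolution. Both on the set in \eqref{eq:h} and off it, $e-\delta h/\kappa\le\delta-\delta/(8\kappa)$. Since $3\eta\nu\le1/16$, it follows that $V-Y\le\delta-\delta/(16\kappa)$. Take $U'=\min\{U,V\}$.
\end{proof}

The contraction factor depends neither on the state space nor on $m$. Moreover, the accuracy required of the calls does not depend on $\delta$. We can now close the induction.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. For every program with $m$ modes, finitely many actions, $\|r\|\le1$ and $G\one\le N$, where $N\ge2$, and for every $0<\varepsilon\le1/2$, one can compute a supersolution $U$ and a policy $\pi$ with
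\[
 U-\varepsilon\le W^\pi\le Y\le U\qquad\text{on }E\times[m]
\]
in at most $(C\log N)^{6m-1}\log(N/\varepsilon)$ steps with tolerance $(\varepsilon/N)^C$. The linear problems have memory at most $m!$, and the schedule of steps depends only on $m$, $N$ and $\varepsilon$.
\end{thm}

\begin{proof}
Start from $U=\nu$ and $\delta=4N$, and apply Theorem \ref{thm:super} until $\delta\le\varepsilon'=\varepsilon/(3N)$. This takes $O(\log^2N\,\log(N/\varepsilon))$ improvements. Then choose $\pi$ with $r^\pi+Q^\pi U\ge TU-\varepsilon'$. As $TU\ge Y$, we get $r^\pi+Q^\pi Y\ge Y-2\varepsilon'$. Hence $W^\pi\ge Y-2N\varepsilon'\ge U-\varepsilon$.

Every call concerns a program with $m-1$ modes and at most $mA$ actions, over an extension of $P$ with memory $m$. This extension has the same lifetime bound $N$. After scaling the rewards to norm at most one, the call requires accuracy $N^{-C_1}$ for a universal $C_1\ge1$. We answer it by the same procedure, whose steps are also steps for $P$. If $K_m(\varepsilon)$ denotes the total number of steps, then $K_0=0$ and
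\[
 K_m(\varepsilon)\le C_2\log^5N\,\log(N/\varepsilon)\,\big(1+K_{m-1}(N^{-C_1})\big).
\]
By induction, $1+K_m(N^{-C_1})\le(C_3\log N)^{6m}$, and inserting this gives the stated bound. All lower levels work at the same accuracy $N^{-C_1}$, so the exponent of the tolerance is universal. The memories multiply to at most $m!$, no program that is called has more than $m!A$ actions, and all loops have predetermined lengths.
\end{proof}

\section{Implementation}\label{sec:impl}

Theorem \ref{thm:main} allows arbitrary errors within the tolerance, so any sufficiently accurate method for linear problems can be inserted. We discuss a sparse linear solver and plain simulation. From now on, constants may depend on $m$.

\subsection{Finite state spaces}

We use \cite[Theorem 2]{AJSS}, run with the solver of \cite{CKK} for diagonally dominant systems, in the following form. Let $B\ge0$ be a $k\times k$ matrix with $z$ nonzero entries and spectral radius less than one, and let $\Gamma$ bound the $\ell^1$ and $\ell^\infty$ operator norms of $(I-B)^{-1}$. Given $y$ and $0<\theta<1/2$, a randomized algorithm with $(k+z)\operatorname{polylog}(k\Gamma/\theta)$ arithmetic operations returns, with probability at least $1/2$, a vector $v$ with $\|y-(I-B)v\|_2\le\theta\|y\|_2$.

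\begin{cor}\label{cor:finite}
In the setting of Theorem \ref{thm:main}, fix $m$, and suppose that $E$ has $n$ elements and $P$ has $z$ nonzero entries. Then $U$ and $\pi$ can be computed, without probability of error, with an expected number of
\[
 A\,(n+z)\operatorname{polylog}(nN/\varepsilon)
\]
arithmetic operations. The exponent of the logarithm is at most $6m$ plus a universal constant.
\end{cor}

\begin{proof}
One-step integrals and pointwise operations cost $O(A(n+z))$ per step. An extension $\hat P$ has $k\le m!\,n$ states and at most $(m!)^2z$ nonzero entries. The nonnegative matrix $(I-\hat P)^{-1}$ has row sums at most $N$, so $\Gamma=kN$ is admissible. To solve a linear problem with tolerance $\theta$, run the solver with accuracy $\theta/(N\sqrt k)$ and repeat until the residual is at most $\theta/N$ in the supremum norm. The error is then at most $\theta$, and the expected number of attempts is at most two.
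\end{proof}

No reversibility of $P$ is needed. For discounted problems the cost depends only polylogarithmically on $1/(1-\gamma)$.

\subsection{Nested simulation}

Suppose that the horizon is $J\ge1$, so that $N=J+1$. Let $X_{j+1}=\Phi_{j+1}(X_j,\xi_{j+1})$ with measurable maps $\Phi_j$ and independent innovations $\xi_j$. We charge one unit for sampling an innovation and for evaluating $\Phi_j$, $r$ or $\beta$. The dimension of the state enters only through this unit.

\begin{cor}\label{cor:mc}
Fix $m$ and $A$, and let $\|r\|\le1$ and $0<\varepsilon\le1/2$. For any initial state $x_0$, the vector $Y(x_0,\cdot)$ can be estimated to within $\varepsilon$, with probability at least $1-\varepsilon$, at cost
\[
 \exp\Big(O\big((\log N)^{6m-1}\log^2(N/\varepsilon)\big)\Big).
\]
\end{cor}

\begin{proof}
Let $K$ be the number of steps and $\theta$ the tolerance in Theorem \ref{thm:main}. The solution of a linear problem at a state $x$ with time $j$ is the expectation of
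\[
 \sum_{t=j}^J\alpha(X_j,X_{j+1})\cdots\alpha(X_{t-1},X_t)\,y(X_t,\cdot),\qquad X_j=x,
\]
whose components are bounded by $N$. One-step integrals are expectations of bounded variables as well. For each step draw $n$ fresh sequences of innovations, and use these same sequences to form the sample mean at every starting state. Put $Z_K=\{x_0\}$, and let $Z_{k-1}$ consist of $Z_k$ and all points of the paths of step $k$ started in $Z_k$. The algorithm performs the steps in increasing order and evaluates step $k$ only on $Z_k$. Each of these sets has at most $(1+nN)^K$ points.

Compare this with an ideal run on all of $E$ which uses the same samples, but replaces a sample mean by its expectation wherever the two differ by more than $\theta$. Theorem \ref{thm:main} applies to the ideal run. Its data at step $k$ depend only on the samples of earlier steps. The set $Z_k$ depends only on the samples of later steps, since $X$ is uncontrolled. Conditioning on both and using Hoeffding's inequality, the probability that a replacement occurs at some step $k$ and some point of $Z_k$ is
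\[
 O\Big(K(1+nN)^K\exp\big(-n\theta^2/(2N^2)\big)\Big).
\]
This is at most $\varepsilon$ for $n=\lceil(N/\varepsilon)^c\rceil$ with $c$ large in terms of $m$ and $A$. If no such replacement occurs, induction on $k$ shows that the two runs agree on $Z_k$ up to step $k$. The cost is $\exp(O(K\log(nN)))$.
\end{proof}

\begin{rem}
The supersolution $U$ also makes the pathwise dual bound tight. For systems, the upper recursion of \cite{BGS} with input $U$ reads $\Theta_J(i)=\max_ar^a(X_J,i)$ and
\[
 \Theta_j(i)=\max_a\Big((r^a+Q^aU)(X_j,i)+\sum_{k=1}^m\beta^a_{ik}(X_j,X_{j+1})\big(\Theta_{j+1}(k)-U(X_{j+1},k)\big)\Big).
\]
As in \cite[Theorem 4.1]{BGS}, backward induction gives $\Theta_j\le U(X_j,\cdot)$ on every path, while Jensen's inequality gives $\mathbb E[\Theta_j\mid X_0,\dots,X_j]\ge Y(X_j,\cdot)$. So the bias of this upper bound is at most $\varepsilon$.
\end{rem}

\section{Example: discretized switching systems}\label{sec:ex}

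Consider a monotone finite difference scheme with mesh width $\Delta\le1/2$ for a diffusion on a bounded domain. Its generator is a matrix $\mathcal L$ with nonnegative off-diagonal entries, nonpositive row sums and diagonal entries bounded in modulus by some $\Lambda=O(\Delta^{-2})$. Fix a discount rate $\mu>0$, bounded profits $q_i$, and bounded costs with $c_{ii}=0$ and $c_{ik}\le c_{il}+c_{lk}$. The values $Y_i$ of the discretized switching problem satisfy
\begin{equation}\label{eq:qvi}
 \min\Big\{(\mu I-\mathcal L)Y_i-q_i,\ \min_{k\ne i}\,(Y_i-Y_k+c_{ik})\Big\}=0,\qquad i\in[m].
\end{equation}
They are given by \eqref{eq:switch} with $P=(\Lambda I+\mathcal L)/(\Lambda+\mu)$ and profits $q_k/(\Lambda+\mu)$. Indeed, the choice $k=i$ in \eqref{eq:switch} shows that the first term in \eqref{eq:qvi} is nonnegative, and the triangle inequality does so for the second. The first term vanishes if $k=i$ is a maximizer, and the second vanishes otherwise.

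Here we may take $N=2+\Lambda/\mu=O(\Delta^{-2})$. The contraction bound for value iteration asks for order $\Delta^{-2}\log(1/\varepsilon)$ sweeps. For fixed $m$, Theorem \ref{thm:main} reaches accuracy $\varepsilon$ with
\[
 O\big(\log^{6m-1}(1/\Delta)\,\log(1/(\Delta\varepsilon))\big)
\]
sparse linear systems, and by Corollary \ref{cor:finite} the expected total work is nearly linear in the size of the scheme. This holds for degenerate and nonsymmetric generators and for arbitrarily small switching costs, without any information on the switching regions.

\end{document}
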